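# On sparse sampling of coded signals with one sampling pattern for all supports

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A signal occupying $q$ out of $n$ frequencies is observed in Gaussian noise at $p\le q$ time instants, that is, at or below the Landau rate. This work shows that one fixed set of sampling times serves all frequency supports simultaneously. Let $K=n/p$. If each point of a uniform grid is jittered once, then with probability at least 0.9 the mutual information given the support is at least $p\log(1+2^{-\Gamma}SNR)$, for every support and every SNR, with $\Gamma=O(K\log 2K)$. The gap $\Gamma$ does not grow with the number of samples at fixed $K$, even exactly at the Landau rate. Equivalently, there are $p\times n$ Vandermonde matrices with nodes on the unit circle whose maximal minors are all within a factor $2^{-O(pK\log 2K)}$ of the Hadamard bound. When $q\ge(1+\varepsilon)p$ the gap is reduced to $O_\varepsilon(\log^7 2K)$. At the Landau rate no choice of sampling times has a gap independent of $K$. Achievable rates and support detection bounds follow for arbitrary support distributions. The sampling times are not restricted to the Nyquist grid.

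## 1 INTRODUCTION

Coding allows a frequency-sparse signal to be decoded from fewer samples than the Landau condition [2] requires. Peleg and Shamai [1] showed that the signal and its support can both be recovered when the sum of their information rates is below the mutual information of the sampled channel. At high Signal to Noise Ratio (*SNR*) this mutual information is about $p[\log(1+SNR)-C_{gap}]$. They evaluated $C_{gap}$ for Fourier matrices with randomly chosen rows and columns, using [3], and then applied it to a spectrum allocated in subbands.

Two steps separate that calculation from a receiver. The sampler is redrawn at every channel use, and the gap is an average over uniformly random supports, which subband allocations are not. We therefore ask whether one fixed set of sampling times has a bounded gap for every support.

The closest result is that of Chen, Goldsmith and Eldar [4], who determined the high-SNR minimax rate loss of samplers preceded by banks of modulators and filters. Such a front end can realize a Gaussian matrix, whose $pn$ independent entries give enough concentration for a union bound over all supports. A pointwise sampler has only $p$ parameters, and the results on it known to us are of different kinds.

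- Full spark patterns make every maximal minor nonzero [5], [6], but the minors may be tiny. Consecutive Fourier rows are an example [7].
- Restricted isometry holds for all supports at once, but needs $p$ to exceed $q$ by factors logarithmic in the dimension [8], [9].
- Universal sampling sets give stability with constants depending on the spectrum [10], [11], or give completeness [12].
- Independent uniform sampling times do not have a bounded gap. For one contiguous band at the Landau rate their mean gap is $\log p$ [13, eq. (17)].

This paper answers the question positively for jittered sampling. With $K=n/p$, Theorem 1 bounds the gap of all supports with $q\ge p$ by $O(K\log 2K)$. It is thus bounded in the high-dimensional regime of [1], where $p/n$ is fixed, including the square case $q=p$. Theorem 2 treats very sparse signals with $q\ge(1+\varepsilon)p$ and gives a gap polylogarithmic in $K$, with no other dependence on $p$ or $n$.

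Both proofs remove the samples one at a time, in an order chosen after the support and the times are known. At each step some sample can be removed at a controlled cost, and the price of choosing the order is only exponential in $p$. We borrow a Remez inequality and the division into good and bad intervals from Kovrijkine [14]. Theorem 2 also uses Maurey's empirical method as in [8], [9], the displacement rank argument of Beckermann and Townsend [15], and sparsification [16], [17].

Section 2 defines the model. Section 3 treats the Landau rate and shows that the gap must depend on $K$ there. Section 4 treats very sparse signals, section 5 derives the consequences for coded transmission, and section 6 concludes. The two external results on which the main proofs rest are stated in the appendix. We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $e(x)=e^{2\pi ix}$. The letter $C$ denotes absolute constants which may change between occurrences.

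## 2 CHANNEL MODEL AND PRELIMINARY OBSERVATIONS

### 2.1 The model

The frequencies are $[n]=\{0,\dots,n-1\}$ and the sampling times are $t_j\in[0,1)$, $j\in\mathbb Z_p$. As in [1], the channel is

$$\mathbf y=\mathbf{Ax}+\mathbf z,\qquad A_{js}=e(st_j). \tag{1}$$

The vector $\mathbf x$ is supported on $b\subseteq[n]$, with $|b|=q\ge p$, and has average total power $q$. The noise has independent and identically distributed (i.i.d.) complex Gaussian elements of variance $q/SNR$. The columns of $\mathbf A$ indexed by $b$ form $\mathbf A_b$.

The *jittered sampler* draws the $t_j$ independently and uniformly from the cells $Q_j=[j/p,(j+1)/p)$. The times are drawn once, are known to the receiver, and serve all channel uses.

### 2.2 Initial analysis

With i.i.d. Gaussian symbols the mutual information given the support is

$$I(b)=\log\det\Big(\mathbf I+\frac{SNR}{q}\mathbf A_b\mathbf A_b^H\Big).$$

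Define the gap of the support by

$$\gamma(b)=-\frac1p\log\det\Big(\frac1q\mathbf A_b\mathbf A_b^H\Big).$$

The last matrix has unit diagonal. Minkowski's and Hadamard's determinant inequalities give, at every SNR,

$$p\log\big(1+2^{-\gamma(b)}SNR\big)\le I(b)\le p\log(1+SNR). \tag{2}$$

At high SNR the lower bound is tight, so $\gamma(b)$ is the $C_{gap}$ of this sampler and support.

Other input distributions gain at most $\log 2K$ bits per sample over the upper bound in (2). Indeed, the eigenvalues $\lambda_i$ of $\mathbf{AA}^H$ sum to $pn$, and the powers $P_i$ assigned to its modes sum to at most $q$. Concavity and the Cauchy–Schwarz inequality give

$$I(\mathbf x;\mathbf y)\le2\sum_i\log\Big(1+\sqrt{SNR\,\lambda_iP_i/q}\Big)\le p\log(2+2K\,SNR).$$

Finally, the Cauchy–Binet formula and $\binom qp\ge(q/p)^p$ show that $2^{-p\gamma(b)}$ is at least the average of $2^{-p\gamma(b')}$ over the $p$-element subsets of $b$. Hence

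$$\gamma(b)\le\max\{\gamma(b'):b'\subseteq b,\ |b'|=p\}. \tag{3}$$

### 2.3 Removing one sample

For nonnegative weights $w_s$, let $\mathbf v(t)=(\sqrt{w_s}\,e(st))_s$, with the coordinates of zero weight omitted. Unless stated otherwise, $w_s=1/q$ on $b$ and zero elsewhere, so that $\|\mathbf v(t)\|=1$.

For $J\subseteq\mathbb Z_p$, let $G(J)$ be the Gram determinant of the vectors $\mathbf v(t_j)$, $j\in J$, with $G(\emptyset)=1$. Let $X_J(t)$ be the squared distance of $\mathbf v(t)$ from their span. Then

$$G(\mathbb Z_p)=2^{-p\gamma(b)},\qquad G(J)=G(J\setminus j)\,X_{J\setminus j}(t_j).$$

Almost surely all the $G(J)$ are positive, since they are nonzero trigonometric polynomials in the times. Since $\int_0^1\mathbf v\mathbf v^Hdt=\mathbf I/q$,

$$0\le X_J\le1,\qquad\int_0^1X_J(t)\,dt=1-|J|/q. \tag{4}$$

For any weights, $X_J=\|\mathbf F\|^2$, where $\mathbf F$ is the projection of $\mathbf v$ on the orthogonal complement of the span. It is a vector trigonometric polynomial with frequencies in $[n]$.

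Let $H$ be either $Q_j$, or the interval containing $t_j$ in a fixed partition of $Q_j$. For $j\in J$ put

$$E=\{t\in H:X_{J\setminus j}(t)\le X_{J\setminus j}(t_j)\},\qquad\theta(J,j)=|E|/|H|.$$

Given $H$ and the other times, $\theta$ is a distribution function evaluated at its own random variable, so $P(\theta\le x)\le x$. Also $X_J\le X_{J\setminus j}$. Thus, for any weights,

$$\mathbb E\big[\theta(J,j)^{-1/2}\mid t_i,\ i\ne j\big]\le2,\qquad X_{J\setminus j}(t_j)\ge\sup_EX_J. \tag{5}$$

The second inequality lets us choose which sample to remove by looking at the single function $X_J$.

## 3 SAMPLING AT THE LANDAU RATE

In this section $|b|=p$ and $H=Q_j$. We assume $p\ge2$, since $\gamma=0$ when $p=1$. The aim is to bound a negative moment of $G(\mathbb Z_p)$ whose order depends only on $K$.

### 3.1 A local estimate

Let $\mathbf F\ne0$ be a vector trigonometric polynomial with frequencies in $[n]$. With indices taken modulo $p$, define

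$$a_j=p\int_{Q_j}\|\mathbf F\|^2,\qquad m_j=a_j+a_{j+1},\qquad\tilde a_j=\sum_{k\in\mathbb Z}\frac{a_{j+k}}{(1+|k|)^3}.$$

Fix $\psi$ whose Fourier transform is smooth, equals one on $[0,1]$, and vanishes outside $[-1,2]$. Then

$$\mathbf F(z)=\int_{\mathbb R}\mathbf F(x)\,n\psi(n(z-x))\,dx,\qquad|\psi(x+iy)|\le\frac{Ce^{4\pi|y|}}{(1+|x|)^3}.$$

By Cauchy–Schwarz and $n\ge p$, it follows that $\|\mathbf F(z)\|^2\le2^{CK}\tilde a_j$ for all complex $z$ with $|z-j/p|\le10/p$.

Call $j$ *regular* if $\tilde a_j\le12m_j$. Some point of $Q_j\cup Q_{j+1}$ has $\|\mathbf F\|^2\ge m_j/2$. For regular $j$, the Remez inequality (A1) on this double cell gives

$$\sup_E\|\mathbf F\|^2\ge\frac{m_j}{2}\Big(\frac\theta C\Big)^N\quad\text{for }E\subseteq Q_j,\ |E|=\theta/p, \tag{6}$$

where $N\ge1$ is an absolute constant times $K$. Set $\lambda=1/(2N)$.

### 3.2 Proper subsets of the samples

Let $J$ be a nonempty proper subset of $\mathbb Z_p$, consisting of $\beta$ maximal runs of cyclically consecutive indices. Apply the definitions above to $\|\mathbf F\|^2=X_J$, and put $a(J)=\sum_{j\in J}a_j$.

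By (4), each $a_j$ is at most one and their total is $p-|J|$. Only $p-|J|-\beta$ indices lie outside $J\cup(J+1)$. Hence $\sum_{j\in J}m_j\ge\beta$. This sum is also at least $a(J)$, so

$$\sum_{j\in J}m_j\ge\frac{a(J)+\beta}{2}.$$

At most $|k|\beta$ indices $j\in J$ have $j+k\notin J$. Therefore $\sum_{j\in J}a_{j+k}\le a(J)+|k|\beta$, and

$$\sum_{j\in J}\tilde a_j\le3\big(a(J)+\beta\big).$$

The irregular indices thus contribute at most $(a(J)+\beta)/4$ to $\sum_{j\in J}m_j$, leaving

$$\sum_{j\in J\text{ regular}}m_j\ge\beta/4. \tag{7}$$

For regular $j\in J$, (5) and (6) give $G(J)/G(J\setminus j)\ge(m_j/2)(\theta(J,j)/C)^N$. Since $m_j/2\le1$ and $\lambda\le1$, this implies

$$m_j\,G(J)^{-\lambda}\le C\,\theta(J,j)^{-1/2}\,G(J\setminus j)^{-\lambda}.$$

Sum over the regular indices, use (7) on the left, and extend the sum on the right to all of $J$. The determinant $G(J\setminus j)$ does not depend on $t_j$. So by (5), the moments $Z(J)=\mathbb E\,G(J)^{-\lambda}$ satisfy

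$$Z(J)\le\frac C\beta\sum_{j\in J}Z(J\setminus j),\qquad Z(\emptyset)=1. \tag{8}$$

Let $T(J)$ be the product, over the runs of $J$, of the Catalan numbers $\mathrm{Cat}(l)\le4^l$, where $l$ is the length of the run. Removing an index splits one run into two possibly empty runs. The recursion $\sum_{i=0}^{l-1}\mathrm{Cat}(i)\,\mathrm{Cat}(l-1-i)=\mathrm{Cat}(l)$ therefore gives

$$\sum_{j\in J}T(J\setminus j)=\beta\,T(J).$$

Induction in (8) yields $Z(J)\le C^{|J|}T(J)$. After renaming the constant,

$$\mathbb E\,G(J)^{-\lambda}\le C^{|J|}\qquad\text{for every }J\ne\mathbb Z_p. \tag{9}$$

### 3.3 The complete set of samples

For $J=\mathbb Z_p$ the function $X_J$ vanishes identically, so another argument is needed. Write $G=G(\mathbb Z_p)$, $G_j=G(\mathbb Z_p\setminus j)$ and $Y_j=X_{\mathbb Z_p\setminus j}$. Then $Y_j(t)=|\langle\mathbf v(t),\mathbf u_j\rangle|^2$, where $\mathbf u_j$ is a unit vector orthogonal to all $\mathbf v(t_i)$ with $i\ne j$. We show that when $G$ is small these functions are nearly equal.

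For $j\ne0$, write $\mathbf u_0=\alpha\mathbf u_j+\mathbf g$ with $\mathbf g\perp\mathbf u_j$ and $|\alpha|\le1$. The vector $\mathbf g$ lies in the span of the $\mathbf v(t_i)$, $i\ne j$, and is orthogonal to those with $i\ne0,j$. It is therefore parallel to the component of $\mathbf v(t_0)$ orthogonal to these $p-2$ vectors. That component has squared length

$$G_j/G(\mathbb Z_p\setminus\{0,j\})\ge G_j.$$

Since $|\langle\mathbf v(t_0),\mathbf g\rangle|^2=Y_0(t_0)=G/G_0$, we obtain $\|\mathbf g\|^2\le G/(G_0G_j)$. Consequently

$$Y_0(t)\le2Y_j(t)+\frac{2G}{G_0G_j},$$

which also holds trivially for $j=0$. On the set $E$ defining $\theta_j=\theta(\mathbb Z_p,j)$ we have $Y_j\le G/G_j$, and hence $Y_0\le4G/(G_0G_j)$.

Apply section 3.1 to $Y_0$. Its numbers $a_j$ sum to one. An index maximizing $a_j$ is regular and has $m_j\ge1/p$. For this index, (6) gives

$$\frac{4G}{G_0G_j}\ge\frac1{2p}\Big(\frac{\theta_j}{C}\Big)^N.$$

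Raise this to the power $-\lambda/3$, use the arithmetic–geometric mean inequality, and sum over the possible indices:

$$G^{-\lambda/3}\le Cp\sum_{j\in\mathbb Z_p}\big(G_0^{-\lambda}+G_j^{-\lambda}+\theta_j^{-1/2}\big).$$

By (5) and (9), $\mathbb E\,G^{-\lambda/3}\le C^p$.

There are at most $(eK)^p$ supports of size $p$. By Markov's inequality, the probability that one of them has $\gamma(b)>x$ is at most $(CK)^p\,2^{-\lambda px/3}$. This is at most $10^{-p}$ when $x$ is a large enough constant times $K\log2K$. Larger supports are covered by (3). We have established the first main result.

*Theorem 1*: There is an absolute constant $C$ such that the following holds for all $1\le p\le n$, with $K=n/p$. With probability at least $1-10^{-p}$, the jittered sampler satisfies

$$\gamma(b)\le\Gamma_1:=CK\log 2K$$

simultaneously for all $b\subseteq[n]$ with $|b|\ge p$. On this event $I(b)\ge p\log(1+2^{-\Gamma_1}SNR)$ for all these supports and all SNR, and every $p\times p$ minor of $\mathbf A$ satisfies

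$$2^{-\Gamma_1p}\,p^p\le|\det\mathbf A_b|^2\le p^p.$$

### 3.4 The dependence on $K$ cannot be removed

Let $n\ge2p^2$ with $p\ge2$, and let the times be arbitrary. Consider the supports $b_k=\{0,k,\dots,(p-1)k\}$ for $1\le k\le2p-2$, and put $\rho=e^{-1/p}$. The Vandermonde formula and the inequality $|1-z|\le\rho^{-1/2}|1-\rho z|$ for $|z|=1$ give

$$\ln|\det\mathbf A_{b_k}|^2\le\frac p2-\sum_{m\ge1}\frac{\rho^m}{m}\sum_{i\ne j}\cos2\pi km(t_i-t_j).$$

Average over $k$ with weights proportional to $2p-1-k$. By positivity of the Fejér kernel, each cosine has average at least $-1/(2p-2)$. The average of the right side is then at most

$$\frac p2+\frac p2\ln\frac1{1-\rho}\le\frac p2+\frac p2\ln2p.$$

So every sampler has a support of size $p$ with $\gamma(b)\ge\frac12\log p-2$. For $n=2p^2$ this is at least $\frac12\log K-3$.

## 4 VERY SPARSE SIGNALS SAMPLED BELOW THE LANDAU RATE

The factor $K$ in Theorem 1 arises because a cell spans $K$ Nyquist intervals. When $q\ge(1+\varepsilon)p$, we can instead work within polylogarithmically many Nyquist intervals of each sample.

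Fix $0<\varepsilon\le1$ and a sufficiently large absolute constant $C_0$. For $1\le r\le p$ define

$$\delta=\Big(\frac\varepsilon{200}\Big)^2,\qquad\ell_r=\ln\frac{4n}{\delta r},\qquad\Lambda_r=C_0\,\delta^{-4}\ell_r^2,\qquad D_r=\lceil\Lambda_r^3\rceil.$$

The index $r$ is omitted when it is fixed. Note that $\ln\Lambda\le\ln C_0+5\ell$. The nuclear norm is denoted $\|\cdot\|_1$.

### 4.1 A sampling inequality

We first show that the following holds with probability at least 0.95. For all $r\le p$, all $J$ with $|J|\le r$, and all trigonometric polynomials $f$ with frequencies in $[n]$ whose coefficients have absolute sum at most $a=\sqrt{r/\Lambda_r}$,

$$\sum_{j\in J}\min(|f(t_j)|^2,1)\le(1+\delta)\,p\int_0^1|f|^2+11\delta r. \tag{10}$$

This is trivial if $a^2\le\delta$, so assume $a^2>\delta$. Put $\nu=\lceil8a^2\delta^{-2}\ell\rceil$. Let $\mathcal F_r$ be the set of averages of $\nu$ functions chosen, with repetition, from the $4n$ functions $\sqrt2\,a\,i^ke(st)$, $0\le k\le3$, $s\in[n]$. We have $r/\Lambda\le\nu\le9\delta^2r/(C_0\ell)$, and thus

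$$\ln|\mathcal F_r|\le\nu\ln(5en/\nu)\le\nu(\ell+\ln\Lambda)\le\delta^2r/2.$$

Let $\varphi(y)=\min((|y|-\delta)_+^2,1)$. For a fixed $g\in\mathcal F_r$, independence of the times gives

$$\mathbb E\exp\Big(\delta\sum_j\varphi(g(t_j))\Big)\le\exp\Big(\delta(1+\delta)p\int\varphi(g)\Big).$$

So, except with probability $e^{-\delta^2r}$,

$$\sum_{j\in\mathbb Z_p}\varphi(g(t_j))\le(1+\delta)\,p\int\varphi(g)+\delta r. \tag{11}$$

The values of $r$ under consideration exceed $C_0\delta^{-3}$. A union bound over $r$ and $g$ therefore has total failure probability at most $\sum_{r>C_0\delta^{-3}}e^{-\delta^2r/2}\le0.05$.

Now fix times for which (11) always holds. The polynomial $f$ is a convex combination of the $4n$ functions. Let $g$ be the average of $\nu$ independent draws from this combination. For each $t$, Hoeffding's inequality bounds the probability of $|g(t)-f(t)|>\delta$ by $4e^{-\ell}\le\delta r/p$. Hence for some $g\in\mathcal F_r$, the number of such exceptional sampling times, plus $p$ times the measure of the exceptional set, is at most $2\delta r$.

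Outside the exceptional set, $\varphi(g)\le|f|^2$ and $\min(|f|^2,1)\le\varphi(g)+4\delta$. Substituting in (11) proves (10).

We need a matrix form of (10). Let $b'\subseteq[n]$ have $h$ elements, and let $\mathbf u(t)=(e(st))_{s\in b'}$. If $0\preceq\mathbf Z\preceq\mathbf I$, $\operatorname{tr}\mathbf Z\le r/\Lambda_r$ and $|J|\le r$, then

$$\sum_{j\in J}\mathbf u(t_j)^H\mathbf Z\,\mathbf u(t_j)\le(1+\delta)\,p\operatorname{tr}\mathbf Z+12\sqrt\delta\,rh. \tag{12}$$

To see this, let $\boldsymbol\xi$ be the sum of the orthonormal eigenvectors of $\mathbf Z$, each multiplied by the square root of its eigenvalue and by an independent random sign. Put $f=\delta^{1/4}h^{-1/2}\boldsymbol\xi^H\mathbf u$. Its coefficients have absolute sum at most $\|\boldsymbol\xi\|=\sqrt{\operatorname{tr}\mathbf Z}$, and

$$\mathbb E|f|^2=\frac{\sqrt\delta}{h}\mathbf u^H\mathbf Z\mathbf u,\qquad\mathbb E|f|^4\le3\delta,\qquad\int|f|^2=\frac{\sqrt\delta}h\operatorname{tr}\mathbf Z.$$

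Averaging (10) over the signs and using $\min(y,1)\ge y-y^2/4$ gives (12). When $h=1$, (12) holds without the trace condition, because $|J|\le p$.

### 4.2 Every subset contains many removable samples

Assume (10), and hence (12). Let $|b|=q\ge(1+\varepsilon)p$ and $|J|=r\ge1$. Call $j\in J$ *removable* if

$$X_J(\tau)\ge4^{-D_r}\quad\text{for some }\tau\text{ with }|\tau-t_j|\le D_r/n. \tag{13}$$

We prove that at least $\varepsilon r/4$ indices of $J$ are removable. The idea is that otherwise the span of the samples would contain a subspace nearly invariant under differentiation. Such a subspace splits into narrow frequency bands, where (12) applies.

*A nearly invariant subspace.* Let $J'$ be the set of indices that are not removable, and let $\mathbf P$ project on the orthogonal complement of the $\mathbf v(t_j)$, $j\in J$. Define

$$\mathbf M=\operatorname{diag}(\sin(s/n))_{s\in b},\qquad\mathbf T=\sum_{j\in J'}\mathbf v(t_j)\mathbf v(t_j)^H,\qquad\tilde{\mathbf T}=\sum_{k\ge0}4^{-k}\mathbf M^k\mathbf T\mathbf M^k.$$

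With $\eta=1/(2\pi n)$ we have $\mathbf{Mv}(t)=(\mathbf v(t+\eta)-\mathbf v(t-\eta))/2i$. Hence $\|\mathbf{PM}^k\mathbf v(t_j)\|^2\le4^{-D}$ for $j\in J'$ and $k\le D$. For larger $k$ this quantity is at most one. Therefore

$$\mathbf T\preceq\tilde{\mathbf T},\qquad\mathbf M\tilde{\mathbf T}\mathbf M\preceq4\tilde{\mathbf T},\qquad\operatorname{tr}(\mathbf P\tilde{\mathbf T})\le2r\,4^{-D}. \tag{14}$$

Set

$$L=\lceil\Lambda^{5/2}\rceil,\quad\rho=\frac{2r}{L},\quad\sigma=\frac\rho{4n},\quad\kappa=\Big(\frac{\sigma\rho}{8r}\Big)^2,\quad d=\Big\lceil\log\frac1\sigma\Big\rceil+1.$$

Both $d$ and $\log(1/\kappa)$ are at most $C(\ell+\ln\Lambda)$. For large $C_0$ this gives

$$140d\le\sqrt\Lambda,\qquad4^{-D}\le\kappa^{L+2},\qquad\kappa\le1/\Lambda\le\delta.$$

For $1\le i\le L+1$, let $\Pi_i$ be the spectral projection of $\tilde{\mathbf T}$ on $[\kappa^i,\infty)$. By (14),

$$\operatorname{tr}\Pi_i\le r+\kappa^{-i}\operatorname{tr}(\mathbf P\tilde{\mathbf T})\le(1+2\kappa)r\le2r. \tag{15}$$

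So two consecutive projections $\Pi=\Pi_i$ and $\Pi'=\Pi_{i+1}$ differ in rank by at most $\rho$. Again by (14),

$$\|(\mathbf I-\Pi')\mathbf M\Pi\|^2\le\kappa^{-i}\,\|(\mathbf I-\Pi')\mathbf M\tilde{\mathbf T}\mathbf M(\mathbf I-\Pi')\|\le4\kappa.$$

Split $(\mathbf I-\Pi)\mathbf M\Pi$ as $(\Pi'-\Pi)\mathbf M\Pi+(\mathbf I-\Pi')\mathbf M\Pi$, and likewise its adjoint. This gives

$$\Pi\mathbf M-\mathbf M\Pi=\mathbf R+\mathbf E,\qquad\operatorname{rank}\mathbf R\le2\rho,\qquad\|\mathbf E\|_1\le8r\sqrt\kappa=\sigma\rho. \tag{16}$$

The matrix $(\mathbf I-\Pi)\mathbf T(\mathbf I-\Pi)$ has norm at most $\kappa$ and rank at most $r$. Thus

$$\operatorname{tr}(\Pi\mathbf T)\ge|J'|-\kappa r. \tag{17}$$

*Off-diagonal blocks.* Cut $b$ into a lower and an upper set of frequencies. We claim that the block of $\Pi$ with rows in the lower set and columns in the upper set has nuclear norm at most $7d\rho$.

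Delete the $\lfloor\rho\rfloor$ lowest columns of the block, or all of them if there are fewer. This changes the nuclear norm by at most $\rho$. Call the remaining block $\mathbf Y$. The values of $\mathbf M$ on its rows and on its columns are separated by at least $2\sigma$. Measuring them from the middle of the separating interval gives diagonal matrices $\mathbf M_1,\mathbf M_2$ with entries in $[\sigma,1]$, such that $\mathbf M_1\mathbf Y+\mathbf{YM}_2$ is a block of the commutator in (16).

For $\mu>0$ and $\phi_\mu(x)=(x-\mu)/(x+\mu)$,

$$\mathbf Y-\phi_\mu(\mathbf M_1)\mathbf Y\phi_\mu(\mathbf M_2)=2\mu(\mathbf M_1+\mu)^{-1}(\mathbf M_1\mathbf Y+\mathbf{YM}_2)(\mathbf M_2+\mu)^{-1}.$$

Let $\phi$ be the product of the $\phi_\mu$ for $\mu=1,\frac12,\dots,2^{1-d}$. On $[\sigma,1]$ each factor has modulus at most one, and some factor has modulus at most $1/3$.

Telescope the identity, using (16) and $2\mu/(\mu+\sigma)^2\le1/\sigma$. It follows that $\mathbf Y-\phi(\mathbf M_1)\mathbf Y\phi(\mathbf M_2)$ is the sum of a matrix of rank at most $2d\rho$ and a matrix of nuclear norm at most $d\rho$. Its operator norm is at most 2, so its nuclear norm is at most $5d\rho$. Therefore $\frac89\|\mathbf Y\|_1\le5d\rho$, which proves the claim.

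*Splitting into bands.* Partition $b$ greedily into consecutive bands. Each band takes the next frequency, and is then extended as long as the corresponding diagonal sum of $\Pi$ remains at most $r/\Lambda$. Two consecutive bands have total diagonal sum above $r/\Lambda$, so by (15) there are at most $5\Lambda$ bands.

Let $\Pi_0$ be the block-diagonal part of $\Pi$. The portion of each block row to the right of the diagonal is a submatrix of a block covered by the claim. Hence

$$\|\Pi-\Pi_0\|_1\le2\cdot5\Lambda\cdot7d\rho\le r/\Lambda.$$

Apply (12), with the index set $J'$, to each diagonal block of $\Pi_0$. Apply it also on all of $b$ to the positive part of $\Pi-\Pi_0$, which is at most $\mathbf I$. Adding these inequalities and dividing by $q$ gives

$$\operatorname{tr}(\Pi\mathbf T)\le(1+\delta)\frac pq\Big(\operatorname{tr}\Pi+\frac r\Lambda\Big)+24\sqrt\delta\,r.$$

Together with (15) and (17),

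$$\frac{|J'|}r\le\delta+\frac{(1+\delta)(1+3\delta)}{1+\varepsilon}+24\sqrt\delta\le1-\frac\varepsilon4,$$

as required.

### 4.3 A union bound at each scale

We now remove half of the samples at a time. A union bound over all supports at each stage would be too expensive. Instead, for a set of $r$ samples, the support is replaced by $O(r)$ weighted frequencies.

Divide each cell into $\lceil K\rceil$ equal intervals, and use these as the intervals $H$ of section 2.3. Their length is between $1/(2n)$ and $1/n$.

Let $r$ be one of the positive numbers $\lfloor p/2^i\rfloor$, and put $k=\lceil r/2\rceil$. Let $\mathcal W_r$ be the set of weights on $[n]$ which are multiples of $1/n$, have sum at most 3, and have at most $C_1r$ nonzero entries. Here $C_1$ is twice the constant in (A2). Counting the positions and the values gives

$$|\mathcal W_r|\le\sum_{i\le C_1r}\binom ni\binom{3n}i\le e^{Cr\ell_r}.$$

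Let $|J|=r$, let $\omega=(j_1,\dots,j_k)$ be a sequence of distinct elements of $J$, and put $J_i=J\setminus\{j_1,\dots,j_{i-1}\}$. Define

$$\Theta(w,J,\omega)=\prod_{i=1}^k\theta^w(J_i,j_i)^{-1/2},$$

where the superscript indicates the weights used. The $i$-th factor depends only on the times indexed by $J_i$. Integrating successively over $t_{j_1},t_{j_2},\dots$ and using (5) gives $\mathbb E\,\Theta\le2^k$.

By Markov's inequality, except with probability $r/(100p)$,

$$\sum_{|J|=r}\ \sum_{w\in\mathcal W_r}\operatorname*{avg}_\omega\Theta(w,J,\omega)\le\frac{100p}{r}\,2^k\binom pr|\mathcal W_r|\le e^{Cr\ell_r}. \tag{18}$$

Thus (10) and all the inequalities (18) hold together with probability at least 0.9. Fix such times. The rest of the argument is deterministic.

Take any $b$ with $|b|\ge(1+\varepsilon)p$, and any $J$ of size $r$. By section 4.2, a fraction at least $(\varepsilon/4)^k$ of the sequences $\omega$ have every $j_i$ removable in $J_i$. By (18), one of these sequences satisfies

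$$\Theta(w,J,\omega)\le e^{Cr\ell_r}\qquad\text{for all }w\in\mathcal W_r. \tag{19}$$

For this sequence choose points $\tau_i$ as in (13). Since $|J_i|>r/2$, we may use the common value $D=64D_r$ in (13).

Consider the at most $2r$ points $t_j$, $j\in J$, and $\tau_1,\dots,\tau_k$. Their Gram matrix $\mathbf G$ is a sum of positive semidefinite matrices, one for each frequency of $b$. Apply (A2), and round the resulting weights up to multiples of $1/n\le1/q$. The Gram matrix $\mathbf G^w$ for the rounded weights $w$ satisfies

$$\mathbf G\preceq\mathbf G^w\preceq3\mathbf G.$$

Its diagonal entries show that $w\in\mathcal W_r$. A squared distance from a span is a minimum of the Gram quadratic form, so

$$X^w_{J_i}(\tau_i)\ge X_{J_i}(\tau_i)\ge4^{-D},\qquad X_{J_i\setminus j_i}(t_{j_i})\ge\tfrac13X^w_{J_i\setminus j_i}(t_{j_i}).$$

The vector polynomial with $\|\mathbf F\|^2=X^w_{J_i}$ satisfies $\|\mathbf F(z)\|^2\le3e^{4\pi n|\operatorname{Im}z|}$. Apply (A1) on $[t_{j_i}-D/n,\ t_{j_i}+D/n]$, with base point $\tau_i$ and exponent $CD$. The set $E$ of section 2.3 occupies a fraction at least $\theta^w(J_i,j_i)/(4D)$ of this interval. Hence by (5),

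$$X^w_{J_i\setminus j_i}(t_{j_i})\ge4^{-D}\Big(\frac{\theta^w(J_i,j_i)}{CD}\Big)^{CD}.$$

Multiply over $i$, and use (19) and $\ln D\le C\ell_r$. The remaining set $J^-$, of size $\lfloor r/2\rfloor$, satisfies

$$\ln\frac{G(J^-)}{G(J)}\le CDr\ell_r\le C\,r\,\delta^{-12}\ell_r^7.$$

Start from $J=\mathbb Z_p$ and repeat until the set is empty. At stage $i$ we have $r\le p2^{-i}$ and $\ell_r\le\ell_p+i+1$. The total is therefore at most $Cp\,\delta^{-12}\ell_p^7$, which gives the second main result.

*Theorem 2*: There is an absolute constant $C$ such that the following holds for all $1\le p\le n$ and $0<\varepsilon\le1$, with $K=n/p$. With probability at least 0.9, the jittered sampler satisfies

$$\gamma(b)\le\Gamma_2:=C\,\varepsilon^{-24}\log^7(2K/\varepsilon)$$

simultaneously for all $b\subseteq[n]$ with $|b|\ge(1+\varepsilon)p$.

## 5 DETECTION OF THE SIGNAL AND OF THE SUPPORT

Fix a sampler satisfying both theorems, which the jittered sampler does with probability at least 0.8. Let $\Gamma=\Gamma_1$ in general, and $\Gamma=\min(\Gamma_1,\Gamma_2)$ when $q\ge(1+\varepsilon)p$. Suppose the supports are i.i.d. over the channel uses, with an arbitrary distribution on the $q$-element sets and entropy $R_b$.

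### 5.1 Information rates

As in Construction C2 of [1], the transmitter produces an i.i.d. Gaussian vector $\mathbf c$ of length $n$, and the channel retains the elements indexed by $b$. By (2),

$$I(b,\mathbf c;\mathbf y)\ge I(\mathbf c;\mathbf y|b)\ge I_0:=p\log(1+2^{-\Gamma}SNR).$$

It follows that $I(\mathbf c;\mathbf y)\ge I_0-R_b$. So a message of rate $R_c$ is reliably decodable, with the support known at neither end, whenever

$$R_b+R_c<p\log(1+2^{-\Gamma}SNR). \tag{20}$$

If the transmitter knows the supports non-causally, the scheme of [1, section 3], which is a case of state amplification [18], also recovers the support sequence reliably under (20).

Since the support distribution is arbitrary, this includes subband allocations. It gives a proved sufficient condition of the form of [1, eq. (33)], for a sampler that is never redrawn.

### 5.2 Support detection performance

Suppose the transmitter does not know the support. After decoding $\mathbf c$, the receiver selects the support $\hat b$ of size $q$ whose noiseless output is closest to $\mathbf y$. Apart from the probability of a decoding error, the performance may be computed with the true $\mathbf c$.

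Consider a competing support whose symmetric difference with $b$ is $\Delta$. The Chernoff bound, averaged over the Gaussian code, bounds its pairwise error probability by

$$\det\Big(\mathbf I+\frac{SNR}{4q}\mathbf A_\Delta^H\mathbf A_\Delta\Big)^{-1}.$$

Let $k\le\min(|\Delta|,p)$. Take $k$ columns from $\Delta$ and extend them to $p$ columns. Every principal minor of a positive definite matrix with unit diagonal is at least its determinant. So Theorem 1 bounds the determinant above from below by $(p\,SNR/4q)^k\,2^{-p\Gamma_1}$. For every true support and every $k\le p$, the union bound gives

$$P\big(|\hat b\,\triangle\,b|\ge k\big)\le\binom nq\,2^{p\Gamma_1}\Big(\frac{4q}{p\,SNR}\Big)^k.$$

For fixed $K$ and any fixed $0<\alpha\le1$, the probability of at least $\alpha p$ wrong positions thus decays exponentially in $p$, at a finite SNR depending only on $K$ and $\alpha$.

## 6 CONCLUDING REMARKS

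At and below the Landau rate, a bounded gap for all supports requires neither a modulating front end nor a sampler that changes between blocks. When $n/p$ is bounded, one jittered pattern comes within a constant number of bits per sample of the upper bound, for every support and every SNR. A fixed margin below the Landau rate makes the gap polylogarithmic in $n/p$.

The constants and exponents were not optimized and are too large for numerical design. The pattern is obtained by a random choice, and we give no efficient method of certifying it. The best dependence on $K$ remains open; in particular, we do not know whether a polylogarithmic gap is possible exactly at the Landau rate. The proofs use continuously distributed jitter and do not apply to patterns confined to the Nyquist grid.

## APPENDIX: THE KNOWN RESULTS USED IN THE PROOFS

### The Remez inequality

Let $\mathbf F$ be an entire vector-valued function, $Q$ a real interval, and $x\in Q$ with $\mathbf F(x)\ne0$. Suppose $\|\mathbf F(z)\|^2\le2^N\|\mathbf F(x)\|^2$ for $|z-x|\le4|Q|$. Then every $E\subseteq Q$ of positive measure satisfies

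$$\sup_E\|\mathbf F\|^2\ge\Big(\frac{|E|}{C|Q|}\Big)^N\|\mathbf F(x)\|^2. \tag{A1}$$

This is [14, Lemma 1], applied after translation and scaling to the scalar function $\langle\mathbf F(z),\mathbf F(x)\rangle/\|\mathbf F(x)\|^2$.

### Sparsification

For any finite family of Hermitian positive semidefinite $m\times m$ matrices $\mathbf B_s$, there are coefficients $y_s\ge0$, at most $Cm$ of them nonzero, such that

$$\sum_s\mathbf B_s\preceq\sum_sy_s\mathbf B_s\preceq2\sum_s\mathbf B_s. \tag{A2}$$

This is [17, Theorem 3], which extends [16].
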